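\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=red,linkcolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemA}{Lemma}[section]
\newtheorem{teoA}[lemA]{Theorem}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Zs}{\mathbb Z^*}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Exact controllability of Sturm--Liouville wave equations from a singular endpoint: a one-sided Muckenhoupt criterion}
\author{Claude}
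\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wave equation
\[
wu_{tt}-(pu_x)_x+qu=0,\qquad x\in(0,1),
\]
controlled at the possibly singular endpoint $x=0$ through the Lagrange bracket with a positive stationary solution $\phi$. We assume that the travel time $L$ and the trace of the Green operator are finite, and that the logarithm of the impedance $Z=\phi^2\sqrt{pw}$ is bounded and of Zygmund class near the fixed end $x=1$. With no further regularity, we prove that if the reachable set is a space of Sobolev type (a spectral space with a moderate weight), then $Z$ satisfies the one-sided Muckenhoupt condition $A_2^+$ in the travel time variable, the space is given by an explicit formula, and the minimal time is $2L$.

Conversely, $A_2^+$ implies exact controllability when $\log Z$ lies in the integral Zygmund class $B^1_{1,\infty}(0,L)$. This class contains the Bessel singularities, both limit-circle and limit-point, and allows degeneracies that are dense in an interval. No weaker modulus of smoothness suffices. As an application we classify the variable potentials satisfying the Hardy bound pointwise for which the power-degenerate wave equation is exactly controllable from its singular end in a space of Sobolev type.
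\end{abstract}

\section{Introduction and main results}

A string can be controlled from an endpoint at which its equation degenerates. Gueye \cite{gueye} proved this for $u_{tt}=(x^\alpha u_x)_x$ with $0\le\alpha<1$. L\'opez-Garc\'ia \cite{lopez} recently extended the result to
\begin{equation}\label{model}
u_{tt}-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u=0,\qquad 0\le\alpha<2,\quad 4\mu\le(1-\alpha-\beta)^2,
\end{equation}
for times $T>4/(2-\alpha)$. He identified the control with a Lagrange bracket, which makes sense even at a limit-point endpoint. Both proofs use explicit Bessel eigenfunctions. In the work on observation from a singular boundary in higher dimension \cite{ESV,JS,HKT}, the leading singularity is also a fixed power. More general degenerate coefficients have been treated with the control at the regular endpoint \cite{ACL,FMS}, and a single interior degeneracy is considered in \cite{KKL,BC}.

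A separate line of research concerns coefficients that are bounded above and below but rough. Observability holds for coefficients of bounded variation \cite{FCZ} and, by a theorem of Fanelli and Zuazua \cite{FZ}, in the integral Zygmund class. It can fail for H\"older coefficients \cite{CZ}. On the spectral side, Bessonov \cite{Bes} proved that an even sampling measure for a Paley--Wiener space comes from a Hamiltonian generated by an $A_2$ weight, and he noted that the converse fails.

The Lagrange bracket is defined for every Sturm--Liouville expression. The formulation in \cite{lopez} therefore raises a general question: which equations are exactly controllable from a singular endpoint, in which space, and in what time? We obtain necessary conditions without any regularity assumption away from the fixed end, and we show that they are sufficient in a class defined by a Zygmund condition on the logarithm of the impedance. The function $\log|s|$ satisfies this condition, so power singularities and rough coefficients are handled by one estimate.\\

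Let $p,q,w$ be real functions with $p,w>0$ a.e.\ and $1/p,q,w\in L^1_{\rm loc}((0,1])$. Put $Mu=-(pu')'+qu$ and $[u,v]=u\,pv'-v\,pu'$. Suppose that $M\phi=0$ has a solution $\phi$ that is positive on $(0,1]$, and fix it. We consider the system
\begin{equation}\label{problem}
\left\{\begin{aligned}
wu_{tt}+Mu&=0, && (x,t)\in(0,1)\times(0,T),\\
[u(\cdot,t),\phi](0)=f(t),\quad u(1,t)&=0, && t\in(0,T),\\
u(x,0)=u_0(x),\quad u_t(x,0)&=u_1(x), && x\in(0,1),
\end{aligned}\right.
\end{equation}
with $f\in L^2(0,T)$. When $\phi$ is the principal solution at $0$, the control is of Dirichlet type; for \eqref{model} it is a constant multiple of the control in \cite{lopez}. Other choices of $\phi$ give controls of Neumann type. The travel time and the impedance are
\begin{equation}\label{imped}
s(x):=\int_0^x\sqrt{w/p},\qquad L:=s(1),\qquad Z(s(x)):=\phi(x)^2\sqrt{p(x)w(x)},
\end{equation}
and we set
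\[
m(s):=\int_0^sZ,\qquad Q(s):=\int_0^s\frac mZ .
\]
The integral Zygmund class $\Lambda(a,b)=B^1_{1,\infty}(a,b)$ consists of the functions $\zeta\in L^1(a,b)$ such that
\begin{equation}\label{zyg}
\int_{a+h}^{b-h}|\zeta(s+h)+\zeta(s-h)-2\zeta(s)|\,ds\le Ch,\qquad 0<h<(b-a)/2.
\end{equation}
It contains the functions of bounded variation. Our standing hypotheses are the following.
\begin{enumerate}[label=(H\arabic*)]
\item $L<\infty$ and $Q(L)<\infty$.
\item For some $\ell>0$, the function $\log Z$ belongs to $L^\infty(L-\ell,L)\cap\Lambda(L-\ell,L)$.
\end{enumerate}
The number $Q(L)$ is the trace of the Green operator, and its finiteness gives a meaning to the boundary value of $u/\phi$ for eigenfunctions. Hypothesis (H2) concerns only the uncontrolled end.

Let $\gamma_k^2$ and $\Phi_k$, $k\ge1$, be the eigenvalues and normalized eigenfunctions of the problem with $f=0$. We call a measurable function $\rho:[0,\infty)\to(0,\infty)$ \emph{moderate} if
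\begin{equation}\label{moderate}
\rho(\xi)\le C\rho(\lambda)\quad\text{whenever}\quad \frac12\le\frac{1+\xi}{1+\lambda}\le2,\qquad\text{and}\qquad \int_0^\lambda\rho\le C\lambda\rho(\lambda).
\end{equation}
The corresponding space of Sobolev type is
\[
X_\rho:=\Big\{\Big(\sum a_k\Phi_k,\sum b_k\Phi_k\Big):\ \sum_{k\ge1}\frac{\gamma_k^2|a_k|^2+|b_k|^2}{\rho(\gamma_k)}<\infty\Big\}.
\]
The main example is $\rho(\lambda)=(1+\lambda)^{2\nu+1}$ with $\nu>-1$. Then $X_\rho=\Hs^{1/2-\nu}\times\Hs^{-1/2-\nu}$, where $\Hs^r$ is the fractional space with squared norm $\sum\gamma_k^{2r}|a_k|^2$.

We say that \eqref{problem} is \emph{exactly controllable in $X_\rho$ in time $T$} if the set $\mathcal R_T$ of states reachable from rest at time $T$ equals $X_\rho$. Equivalently, every control keeps the state in $X_\rho$, and any state of $X_\rho$ can be steered to any other. By duality, this is admissibility together with exact observability.

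The results are expressed through the weight
\[
\rho_Z(\lambda):=\frac{h}{m(h)},\qquad h=\frac{L}{1+\lambda},
\]
and through Sawyer's one-sided Muckenhoupt condition \cite{Saw}: there is $K>0$ such that
\begin{equation}\label{A2}\tag{$A_2^+$}
\Big(\int_a^bZ\Big)\Big(\int_b^c\frac1Z\Big)\le K(c-a)^2\qquad\text{for all }0\le a<b<c\le L .
\end{equation}
In the variable $x$, the two integrals are $\int w\phi^2$ and $\int(p\phi^2)^{-1}$. The condition says that a mass, attached to the spring on its right, never oscillates much more slowly than a wave crosses the two. We write $\asymp$ for two-sided bounds with positive constants.

\begin{theorem}\label{main}
Assume {\rm(H1)}, {\rm(H2)} and $\log Z\in\Lambda(0,L)$. For a moderate weight $\rho$, the following are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item System \eqref{problem} is exactly controllable in $X_\rho$ in some time.
\item System \eqref{problem} is exactly controllable in $X_\rho$ in every time $T>2L$.
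\item $Z$ satisfies \eqref{A2} and $\rho\asymp\rho_Z$.
\end{enumerate}
Moreover, if $Z$ satisfies \eqref{A2}, then $\rho_Z$ is moderate.
\end{theorem}

The necessary conditions hold without the global Zygmund assumption.

\begin{theorem}\label{rigid}
Assume {\rm(H1)} and {\rm(H2)}. Suppose that \eqref{problem} is exactly controllable in $X_\rho$ for some moderate $\rho$ and in some time. Then:
\begin{enumerate}[label=\rm(\roman*)]
\item $Z$ satisfies \eqref{A2} and $\rho\asymp\rho_Z$;
\item the system is exactly controllable in $X_\rho$ in every time $T>2L$, and in no time $T<2L$;
\item if $\rho(\lambda)\asymp(1+\lambda)^{2\nu+1}$, it is exactly controllable in $X_\rho$ in time $T=2L$ if and only if $\nu$ is not an integer.
\end{enumerate}
\end{theorem}

For \eqref{model} with a variable coefficient $\mu$, the Zygmund condition is itself forced by controllability. This gives a classification with no a priori regularity.

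\begin{theorem}\label{potential}
Let $0\le\alpha<2$, $\beta\in\R$, $\sigma=(1-\alpha-\beta)/2$ and $\kappa=(2-\alpha)/2$. Let $\mu\in L^1_{\rm loc}((0,1])$ satisfy $\mu(x)\le\sigma^2$ a.e. Consider \eqref{problem} with $p=x^{\alpha+\beta}$, $w=x^\beta$, $q=-\mu(x)x^{\alpha+\beta-2}$, and with $\phi$ the principal solution at $0$.
\begin{enumerate}[label=\rm(\roman*)]
\item The system is exactly controllable in $X_\rho$, for some moderate $\rho$ and in some time, if and only if
\begin{equation}\label{mean}
\sup_{0<x\le1}\frac1x\int_{x/2}^x|\mu|<\infty .
\end{equation}
\item Let $\nu\ge0$. The system is exactly controllable in $\Hs^{1/2-\nu}\times\Hs^{-1/2-\nu}$ in some time if and only if $\phi(x)\asymp x^{\sigma+\kappa\nu}$. The control times are then exactly $T\ge4/(2-\alpha)$ if $\nu$ is not an integer, and $T>4/(2-\alpha)$ if it is.
\end{enumerate}
\end{theorem}

For constant $\mu$ one has $\nu=\sqrt{\sigma^2-\mu}/\kappa$. We recover the admissibility and observability inequalities of \cite{lopez} and decide the remaining times. The space $\Hs^{\nu+1/2}\times\Hs^{\nu-1/2}$ used there is the space of the observed solutions. The states of the boundary value problem lie in its dual, which is the space above; for the classical wave equation it is $L^2\times H^{-1}$.

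Theorem \ref{main} also applies to media that degenerate on a dense subset of an interval (Section \ref{examples}). It becomes false if the bound $Ch$ in \eqref{zyg} is replaced by any weaker modulus (Proposition \ref{sharp}). Outside the Zygmund class, then, \eqref{A2} is necessary but not sufficient. State spaces with non-moderate weights are not classified here.

The proof of sufficiency uses a corrected energy of the kind introduced by Tarama \cite{Tar} and applied in \cite{FZ}. The new step is a Calder\'on--Zygmund argument that controls the error when $\log Z$ is unbounded. For necessity we determine the size of the characteristic function in the whole complex plane, and compare it with a monotone quantity at imaginary frequencies. This last step is in the spirit of the entropy sum rules of Bessonov and Denisov \cite{BD}. For $\rho=1$, Theorem \ref{rigid}(i) is a counterpart of Bessonov's theorem \cite{Bes}.\\

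Section \ref{S2} sets up the spectral theory, and Section \ref{S3} reduces controllability to two spectral conditions. Theorems \ref{main} and \ref{rigid} are proved in Section \ref{S4}. Section \ref{S5} contains the proof of Theorem \ref{potential} and the examples. The classical results that we use are collected in the appendix.

\section{The Sturm--Liouville framework}\label{S2}

In this section we pass to the travel time variable and construct the entire solutions that take the place of Bessel functions. From now on $\zeta:=\log Z$, and $v_I$ denotes the mean of a function $v$ over an interval $I$. Constants in $\lesssim$ and $\asymp$ may depend on $Z$ and $\rho$, but not on frequencies, indices or intervals.

\subsection{Functional setting}

Write $y=u/\phi$ as a function of $s$. Since $w\phi^2dx=Z\,ds$ and $(p\phi^2)^{-1}dx=Z^{-1}ds$, the map $u\mapsto y$ is unitary from $L^2(w\,dx)$ onto $H:=L^2((0,L);Z\,ds)$. We identify the two spaces, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm. We have $[u,\phi]=-Zy_s$, so \eqref{problem} becomes
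\begin{equation}\label{normal}
Zy_{tt}=(Zy_s)_s,\qquad -(Zy_s)(0,t)=f(t),\qquad y(L,t)=0 .
\end{equation}
Every positive $Z$ with $Z,1/Z\in L^1_{\rm loc}((0,L])$ arises in this way: take $p(x)=Z(Lx)/L$, $w(x)=LZ(Lx)$, $q=0$ and $\phi=1$.

Put $S(s):=\int_s^L1/Z$. By Fubini's theorem $\int_0^LZS=Q(L)$, so (H1) gives
\begin{equation}\label{mS}
m(s)S(s)\le\int_0^sZS\longrightarrow0\qquad\text{as }s\to0 .
\end{equation}
If $L<\infty$, then \eqref{A2} implies (H1). Indeed, $Q(s)$ is the integral of $Z(s_1)/Z(s_2)$ over the triangle $0<s_1<s_2<s$. Up to a null set, this triangle is the union of the squares $I'\times I''$, where $I'$ and $I''$ are the left and right halves of a dyadic subinterval of $(0,s)$. Hence \eqref{A2} gives
\begin{equation}\label{Qs}
Q(s)\le K\sum_{j\ge0}2^j(2^{-j}s)^2=2Ks^2 .
\end{equation}

\subsection{The self-adjoint realization}

Let $\A y=-(Zy')'/Z$ on the domain
\[
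D(\A)=\{y\in H:\ y,Zy'\in AC_{\rm loc}((0,L]),\ (Zy')'/Z\in H,\ (Zy')(0)=y(L)=0\}.
\]
The operator $(\mathcal Iv)(s)=\int_0^sZv$ from $H$ to $L^2(ds/Z)$ is injective and Hilbert--Schmidt, with squared Hilbert--Schmidt norm $Q(L)$. Its adjoint is $(\mathcal I^*v)(s)=\int_s^Lv/Z$, and $\A y=v$ is equivalent to $y=\mathcal I^*\mathcal Iv$. Thus $\A$ is self-adjoint and positive, and it has an orthonormal basis of real eigenfunctions:
\begin{equation}\label{trace}
\A\Phi_k=\gamma_k^2\Phi_k,\qquad 0<\gamma_1\le\gamma_2\le\cdots,\qquad\sum_{k\ge1}\gamma_k^{-2}=Q(L).
\end{equation}
Since $Z\Phi_k'=-\gamma_k^2\mathcal I\Phi_k$, the functions $\Phi_k'/\gamma_k$ are also orthonormal in $H$. This is the setting of strings with a singular left endpoint, see \cite{Kot}.

\subsection{Spectral decomposition}

For $z\in\C$ let $U(s,z)$ and $V(s,z)$ solve
\begin{equation}\label{UV}
U'=V/Z,\qquad V'=-z^2ZU,\qquad U(0)=1,\quad V(0)=0 .
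\end{equation}
In the Picard series for $U$, the $n$th term is bounded by $(|z|^2Q(s))^n/n!$. So $U$ and $V$ are entire functions of $z^2$, and
\begin{equation}\label{picard}
|U(s,z)-1|\le e^{|z|^2Q(s)}-1,\qquad |V(s,z)|\le|z|^2m(s)e^{|z|^2Q(s)} .
\end{equation}
We define
\[
F(z):=U(L,z),\qquad G(z):=V(L,z)/z,\qquad N(\lambda):=\|U(\cdot,\lambda)\|^2 .
\]
For real $\lambda$ and $\xi$, Green's formula reads
\begin{equation}\label{green}
(\lambda^2-\xi^2)\langle U(\cdot,\lambda),U(\cdot,\xi)\rangle=\xi F(\lambda)G(\xi)-\lambda F(\xi)G(\lambda).
\end{equation}
Dividing by $\lambda-\xi$ and letting $\xi\to\lambda\ne0$, we obtain
\begin{equation}\label{norm}
2N=GF'-FG'-FG/\lambda .
\end{equation}

\begin{proposition}\label{spectral}
The eigenvalues of $\A$ are simple, and
\begin{equation}\label{product}
F(z)=\prod_{k\ge1}\Big(1-\frac{z^2}{\gamma_k^2}\Big).
\end{equation}
We may take $\Phi_k=d_kU(\cdot,\gamma_k)$ with $d_k:=N(\gamma_k)^{-1/2}$. If $e_k:=|(Z\Phi_k')(L)|/\gamma_k=d_k|G(\gamma_k)|$, then
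\begin{equation}\label{de}
d_k^2\,G(\gamma_k)F'(\gamma_k)=2,\qquad |F'(\gamma_k)|=\frac{2}{d_ke_k}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\A y=\gamma^2y$. Then $Zy'$ is bounded, so $|y|\lesssim S$. By \eqref{mS} and \eqref{picard}, the constant Wronskian $yV-UZy'$ tends to $0$ at $s=0$. Hence $y$ is a multiple of $U(\cdot,\gamma)$. It follows that the eigenvalues are simple and that the zeros of $F$ are the numbers $\pm\gamma_k$. Identity \eqref{norm} gives \eqref{de}, so these zeros are simple.

By \eqref{picard}, $F$ has exponential type as a function of $z^2$. By Hadamard's theorem it equals $e^{az^2}$ times the product in \eqref{product}. Since $F(z)=1-Q(L)z^2+O(z^4)$, formula \eqref{trace} gives $a=0$.
\end{proof}

We put $\Zs=\mathbb Z\setminus\{0\}$, $\gamma_{-k}=-\gamma_k$, $d_{-k}=d_k$ and $\Gamma=\{\gamma_k:k\in\Zs\}$.

\section{State spaces and wave dynamics}\label{S3}

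In this section we define the solutions of \eqref{problem} and express exact controllability through the numbers $\gamma_k$ and $d_k$.

\subsection{Weak solutions}

Suppose that $y$ solves \eqref{normal} classically, with $Zy_s$ continuous up to $s=0$. Then $|y|\lesssim S$, so $y(\cdot,t)\in L^1(Z\,ds)$. The coefficients $y_k(t)=\int_0^LZy\Phi_k$ are therefore defined, even in the limit-point case, where $y(\cdot,t)\notin H$ in general. By \eqref{mS}, $yZ\Phi_k'\to0$ at $s=0$. Since $\Phi_k(0)=d_k$, Green's formula gives
\begin{equation}\label{modes}
\ddot y_k+\gamma_k^2y_k=d_kf,\qquad k\ge1 .
\end{equation}

\begin{definition}
Given initial data in $X_\rho$ and $f\in L^2(0,T)$, the weak solution of \eqref{problem} is the series $\sum y_k(t)\Phi_k$ whose coefficients solve \eqref{modes} with these initial data.
\end{definition}

The quantities $c_{\pm k}=\dot y_k\pm i\gamma_ky_k$ satisfy $\dot c_k=i\gamma_kc_k+d_kf$ for $k\in\Zs$. The squared norm of the state in $X_\rho$ is $\frac12\sum_{k\in\Zs}|c_k|^2/\rho(|\gamma_k|)$. In particular, the free evolution is a unitary group on $X_\rho$.

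\subsection{Spectral form of controllability}

\begin{proposition}\label{criterion}
System \eqref{problem} is exactly controllable in $X_\rho$ in time $T$ if and only if $d_k^2\asymp\rho(\gamma_k)$ and $(e^{i\gamma_kt})_{k\in\Zs}$ is a Riesz sequence in $L^2(0,T)$. It is exactly controllable in $X_\rho$ in some time if and only if
\begin{equation}\label{S}
d_k^2\asymp\rho(\gamma_k)\qquad\text{and}\qquad\inf_{k\ge1}(\gamma_{k+1}-\gamma_k)>0 .
\end{equation}
\end{proposition}

\begin{proof}
Starting from rest, $c_k(T)=d_k\int_0^Te^{i\gamma_kt}f(T-t)\,dt$. So $\mathcal R_T=X_\rho$ if and only if the moments of the functions in $L^2(0,T)$ against the family $d_k\rho(|\gamma_k|)^{-1/2}e^{i\gamma_kt}$ fill exactly $\ell^2(\Zs)$. By the closed graph and open mapping theorems, this means that the family is a Riesz sequence. The members of a Riesz sequence have comparable norms, which gives the first assertion. A Riesz sequence of exponentials has separated frequencies, and the converse holds for large $T$ by Theorem \ref{ingham}.
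\end{proof}

We shall often use the following consequence of \eqref{moderate}:
\begin{equation}\label{logrho}
|\log\rho(\lambda)-\log\rho(\xi)|\lesssim1+\Big|\log\frac{1+\lambda}{1+\xi}\Big| .
\end{equation}

\section{Exact controllability}\label{S4}

Throughout this section (H1) and (H2) hold. We first show that \eqref{A2} and the Zygmund condition imply \eqref{S}. We then derive the conclusions of Theorem \ref{rigid} from \eqref{S} alone.

\subsection{The amplitude of time-harmonic solutions}

Let $y$ solve $(Zy')'=-\lambda^2Zy$ with $\lambda\ne0$. Given a real $C^1$ function $g$, put
\[
r:=\zeta-g,\qquad Y=(Y_1,Y_2):=\big(e^{g/2}y,\ e^{-g/2}Zy'/\lambda\big).
\]
Then
\begin{equation}\label{dirac}
Y_1'=\tfrac12g'Y_1+\lambda e^{-r}Y_2,\qquad Y_2'=-\tfrac12g'Y_2-\lambda e^{r}Y_1 .
\end{equation}

\begin{lemma}\label{energy}
Let $\lambda>0$ and let $y\not\equiv0$ be real. Suppose that $g\in W^{2,1}(s_1,s_2)$, where $0<s_1<s_2\le L$, and that $\|g'\|_{L^\infty}\le\lambda$ and $\|g''\|_{L^1}\le\lambda$. Then, with an absolute constant $C$,
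\[
\Big|\log\frac{|Y(s_2)|}{|Y(s_1)|}\Big|\le C+C\lambda\int_{s_1}^{s_2}\big(e^{|r|}-1\big).
\]
\end{lemma}

\begin{proof}
The function $E=|Y|^2+g'Y_1Y_2/\lambda$ lies between $\frac12|Y|^2$ and $\frac32|Y|^2$. By \eqref{dirac},
\[
E'=g'(1-e^r)Y_1^2-g'(1-e^{-r})Y_2^2+\Big(\frac{g''}{\lambda}-4\lambda\sinh r\Big)Y_1Y_2 .
\]
Hence $|(\log E)'|\le C|g''|/\lambda+C\lambda(e^{|r|}-1)$, and we integrate.
\end{proof}

Let $J=(L-\ell,L)$ be as in (H2), with $\ell<L$. Fix a real function $\chi\in C_c^\infty(J)$, $\chi\not\equiv0$.

\begin{lemma}\label{regular}
For large $\lambda$, every real solution of $(Zy')'=-\lambda^2Zy$ satisfies
\[
y^2+(y'/\lambda)^2\asymp a^2\quad\text{a.e.\ on }J,\qquad\|\chi y\|^2\asymp a^2,\qquad\text{where } a^2=y(L)^2+(Zy')(L)^2/\lambda^2 .
\]
In particular, $\|\chi\Phi_k\|\lesssim e_k\lesssim1$ for all $k$, and $F(\lambda)^2+G(\lambda)^2\lesssim N(\lambda)$ for large $\lambda$.
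\end{lemma}

\begin{proof}
Take $g$ from Lemma \ref{approx} on $J$. By \eqref{gmean}, $g$ and $r$ are bounded uniformly in $\lambda$. Hence $\lambda\int_J(e^{|r|}-1)\lesssim\lambda\int_J|r|\lesssim1$, and Lemma \ref{energy} gives the first estimate. Multiplying the equation by $\chi^2y$ and integrating, we find
\[
\|\chi y\|^2-\|\chi y'/\lambda\|^2=2\lambda^{-2}\int Z\chi\chi'yy'=O(a^2/\lambda).
\]
The sum of these two squared norms is comparable to $a^2$, so the second estimate follows. Now take $y=\Phi_k$ and $y=U(\cdot,\lambda)$. The finitely many remaining indices $k$ cause no difficulty, since $e_k\ne0$.
\end{proof}

\subsection{Sufficiency of the Muckenhoupt condition}

In this subsection $\zeta\in\Lambda(0,L)$ and \eqref{A2} holds.

\begin{lemma}\label{weights}
For all sufficiently short intervals $I\subset(0,L)$ we have $Z_I\asymp e^{\zeta_I}$. If in addition $\dist(0,I)\ge|I|$, then $Z_I\,(1/Z)_I\lesssim1$. The weight $\rho_Z$ is moderate, and $1/\rho_Z(\lambda)\asymp\lambda m(1/\lambda)$ for large $\lambda$.
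\end{lemma}

\begin{proof}
Let $I^-$ and $I^+$ be the left and right neighbours of $I$ of the same length. If $I^+\not\subset(0,L)$, then $I\subset J$, and the first two claims follow from (H2). Otherwise, \eqref{A2}, Jensen's inequality and Lemma \ref{approx} give
\[
e^{\zeta_I}\le Z_I\le\frac{4K}{(1/Z)_{I^+}}\le4Ke^{\zeta_{I^+}}\lesssim e^{\zeta_I}.
\]
If $I^-\subset(0,L)$, then in the same way $(1/Z)_I\le4K/Z_{I^-}\lesssim e^{-\zeta_I}$. This proves the first two claims.

For small $s$ we have $\zeta_{(0,2s)}=\zeta_{(0,s)}+O(1)$, and therefore $m(2s)\lesssim m(s)$. On the other hand, \eqref{A2} and the Cauchy--Schwarz inequality give
\[
m(s)\le4Ks^2\Big(\int_s^{2s}\frac1Z\Big)^{-1}\le4K\big(m(2s)-m(s)\big).
\]
The first estimate yields the first condition in \eqref{moderate} and the formula for $1/\rho_Z$. The second shows that $(1+\lambda)\rho_Z(\lambda)$ grows at least by the factor $1+1/(4K)$ when $1+\lambda$ is doubled. Summing over dyadic intervals gives the second condition in \eqref{moderate}.
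\end{proof}

\begin{proposition}\label{suff}
For large $\lambda$,
\begin{equation}\label{amp}
F(\lambda)^2+G(\lambda)^2\asymp N(\lambda)\asymp1/\rho_Z(\lambda).
\end{equation}
Moreover, \eqref{S} holds with $\rho=\rho_Z$.
\end{proposition}

\begin{proof}
Take $g$ and $B$ from Lemma \ref{approx} on $(0,L)$, and form $Y$ from $y=U(\cdot,\lambda)$. Fix $c\in(0,1]$ with $e^{2Kc^2}\le3/2$, and put $s_0=c/\lambda$.

\emph{Step 1: the singular endpoint.} By \eqref{Qs} and \eqref{picard}, we have $\frac12\le U\le\frac32$ and $|V|\le\frac32\lambda^2m(1/\lambda)$ on $[0,s_0]$. By \eqref{gmean} and Lemma \ref{weights} with $I=(0,1/\lambda)$, we have $e^{g(s_0)}\asymp\lambda m(1/\lambda)$. Therefore
\[
|Y(s_0)|^2\asymp\lambda m(1/\lambda)\asymp1/\rho_Z(\lambda).
\]

\emph{Step 2: the exponential error.} We claim that
\begin{equation}\label{CZ}
\lambda\int_{s_0}^L\big(e^{|r|}-1\big)\lesssim1 .
\end{equation}
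Divide $(s_0,L)$ into intervals with lengths between $s_0/2$ and $s_0$. Since $\|r\|_{L^1}\le B/\lambda$, the mean of $|r|$ on each of them is at most $t_0:=2B/c$. Apply the Calder\'on--Zygmund decomposition at height $t_0$ in each of them. We obtain disjoint intervals $I_j$ with
\[
t_0<|r|_{I_j}\le2t_0,\qquad\sum_j|I_j|\le\frac{B}{t_0\lambda},\qquad |r|\le t_0\ \text{ a.e.\ outside }\bigcup_jI_j .
\]
Outside these intervals $e^{|r|}-1\le e^{t_0}|r|$, which contributes $O(1)$ to \eqref{CZ}.

Let $I$ be one of the $I_j$. Then $|I|\le s_0\le\dist(0,I)$, and $g$ varies by at most $1$ on $I$. Lemma \ref{weights} gives $(e^r)_I(e^{-r})_I\lesssim1$. By Jensen's inequality each of the two factors is at least $e^{-2t_0}$, so each of them is bounded. Thus $\int_Ie^{|r|}\lesssim|I|$, and summation proves \eqref{CZ}.

\emph{Step 3: proof of \eqref{amp}.} By Lemma \ref{energy}, $|Y|^2\asymp1/\rho_Z(\lambda)$ on $[s_0,L]$. By (H2) and \eqref{gmean}, $g(L)=O(1)$. Hence $F^2+G^2\asymp1/\rho_Z$. Using \eqref{CZ} again,
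\[
N(\lambda)\le\tfrac94m(s_0)+\int_{s_0}^Le^rY_1^2\lesssim1/\rho_Z(\lambda).
\]
The lower bound for $N$ follows from Lemma \ref{regular}. In particular $d_k^2\asymp\rho_Z(\gamma_k)$.

\emph{Step 4: the gap.} The function $F+iG$ does not vanish on $(0,\infty)$. Let $\vartheta$ be a continuous branch of its argument. By \eqref{norm} and \eqref{amp},
\[
\vartheta'=-\frac{2N+FG/\lambda}{F^2+G^2}
\]
is bounded on $[\gamma_1,\infty)$. By \eqref{de}, $G(\gamma_k)$ has the sign of $F'(\gamma_k)$, which alternates with $k$. So $\vartheta$ changes by at least $\pi$ between $\gamma_k$ and $\gamma_{k+1}$, and $\gamma_{k+1}-\gamma_k\gtrsim1$.
\end{proof}

\subsection{The characteristic function of a controllable system}

In this subsection and the next two we drop the Zygmund condition on $(0,L)$ and \eqref{A2}. We assume only (H1), (H2), and that \eqref{S} holds for a moderate $\rho$.

\begin{lemma}\label{dense}
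There are $R,c>0$ such that every real interval of length $R$ contains a point $\gamma_k\in\Gamma$ with $e_{|k|}\ge c$.
\end{lemma}

\begin{proof}
For large $\lambda$, let $y$ be a solution as in Lemma \ref{regular} with $a=1$. Put $b_k=\langle\chi y,\Phi_k\rangle$. Integration by parts gives
\[
(\gamma_k^2-\lambda^2)b_k=\gamma_k\langle\chi'y,\Phi_k'/\gamma_k\rangle-\lambda\langle\chi'y'/\lambda,\Phi_k\rangle .
\]
By Bessel's inequality $\sum_{k\ge1}(\gamma_k-\lambda)^2b_k^2\lesssim1$, while $\sum_{k\ge1}b_k^2=\|\chi y\|^2\gtrsim1$. So for a fixed large $R'$, the sum of the $b_k^2$ with $|\gamma_k-\lambda|\le R'$ is bounded below. This sum has boundedly many terms by \eqref{S}, and $|b_k|\lesssim\|\chi\Phi_k\|\lesssim e_k$. Hence one of these $e_k$ is bounded below. The statement follows by symmetry, after enlarging $R$ to cover bounded $\lambda$.
\end{proof}

\begin{proposition}\label{size}
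There is $L'\in\R$ such that
\begin{equation}\label{Fsize}
|F(z)|\asymp\rho(|z|)^{-1/2}\,e^{L'|\im z|}\min\{1,\dist(z,\Gamma)\},\qquad z\in\C .
\end{equation}
In particular $|F'(\gamma_k)|\asymp\rho(\gamma_k)^{-1/2}$ and $e_k\asymp1$ for $k\ge1$.
\end{proposition}

\begin{proof}
Let $\lambda\in\R$ and $|\eta|\le1$, and let $\gamma_k$ be a point of $\Gamma$ nearest to $\lambda$. By \eqref{product},
\[
\frac{|F(\lambda+i\eta)|^2}{|F(\lambda+i)|^2}=\prod_{j\in\Zs}\frac{(\lambda-\gamma_j)^2+\eta^2}{(\lambda-\gamma_j)^2+1}.
\]
Since $\Gamma$ is separated, the product over $j\ne k$ is comparable to $1$. Also $|\lambda-\gamma_k|\le R$. Hence
\begin{equation}\label{strip}
|F(\lambda+i\eta)|\asymp|F(\lambda+i)|\dist(\lambda+i\eta,\Gamma),\qquad |F'(\gamma_k)|\asymp|F(\gamma_k+i)| .
\end{equation}

Put $\Xi(\lambda)=\log|F(\lambda+i)|$. By \eqref{de}, \eqref{S}, \eqref{strip} and the bound $e_k\lesssim1$, the relation
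\begin{equation}\label{Xi}
\Xi(\lambda)=-\tfrac12\log\rho(|\lambda|)+O(1)
\end{equation}
holds at the points given by Lemma \ref{dense}. The second derivative $\Xi''(\lambda)=-\re\sum_{j\in\Zs}(\lambda+i-\gamma_j)^{-2}$ is bounded. Between two consecutive such points, $\Xi$ therefore differs from its linear interpolant by $O(R^2)$. By \eqref{logrho}, \eqref{Xi} holds on all of $\R$.

Since $\gamma_k\gtrsim k$, the function $F$ has exponential type. By Theorem \ref{entire}, $\log|F(z+i)|$ equals $L'\im z$ plus the Poisson integral of $\Xi$, for some $L'$ and all $\im z>0$. The set of $\xi\in\R$ for which $(1+|\xi|)/(1+|z|)$ lies outside $[2^{-j},2^j]$ has harmonic measure $O(2^{-j})$ at $z$. By \eqref{logrho} and \eqref{Xi}, the Poisson integral is thus $-\frac12\log\rho(|z|)+O(1)$. Together with \eqref{strip} and the evenness of $F$, this proves \eqref{Fsize}. The last assertion follows from \eqref{de}.
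\end{proof}

\begin{lemma}\label{interp}
Let $0\le a<L'$. Let $P$ be an entire function with $|P(z)|\le C_\varepsilon e^{a|\im z|+\varepsilon|z|}$ for every $\varepsilon>0$, and with $\sum_{k\in\Zs}|P(\gamma_k)/F'(\gamma_k)|<\infty$. Then
\[
\frac{P(z)}{F(z)}=\sum_{k\in\Zs}\frac{P(\gamma_k)}{F'(\gamma_k)(z-\gamma_k)},\qquad\sum_{k\in\Zs}\frac{P(\gamma_k)}{F'(\gamma_k)}=0 .
\]
\end{lemma}

\begin{proof}
The difference of the two sides of the first identity is entire. By \eqref{Fsize}, it is $O(e^{\varepsilon|z|})$ for every $\varepsilon>0$ outside disjoint discs of a fixed radius around $\Gamma$. By the maximum principle the same holds inside the discs. The difference tends to $0$ along the imaginary axis, so it vanishes by Theorem \ref{entire}. For the second identity, multiply the first by $z=i\eta$ and let $\eta\to\infty$.
\end{proof}

\subsection{Necessity of the Muckenhoupt condition}

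Take $z=i\eta$ in \eqref{UV}, with $\eta$ large, and put $h=1/\eta$. Then $U$ and $V$ are increasing, and
\begin{equation}\label{positive}
V\ge\eta^2m,\qquad U\ge1+\eta^2Q .
\end{equation}
Define $\theta:=\log\big(V/(\eta U)\big)$. Since $U'/U=\eta e^{\theta-\zeta}$ and $V'/V=\eta e^{\zeta-\theta}$, we have
\begin{equation}\label{riccati}
(\log UV)'=2\eta\cosh(\zeta-\theta),\qquad\theta'=2\eta\sinh(\zeta-\theta).
\end{equation}
In particular $e^{-2\eta s}UV$ is nondecreasing. Near the fixed end,
\[
V(L)\le V(L-h)+\eta^2U(L)\int_{L-h}^LZ,\qquad U(L)\ge V(L-h)\int_{L-h}^L\frac1Z .
\]
By (H2) these give $V(L)\lesssim\eta U(L)$, and \eqref{Fsize} yields
\begin{equation}\label{end}
(UV)(L)\lesssim\eta F(i\eta)^2\lesssim\frac{\eta}{\rho(\eta)}e^{2L'\eta}.
\end{equation}

The next lemma shows that the singular endpoint adds no delay to the travel time. It also bounds the mass near that endpoint from below. We fix an even real function in $C_c^\infty(-1,1)$ with integral $1$, and denote its Fourier transform by $\Theta$. Thus $\Theta$ is even and entire, $\Theta(0)=1$, $|\Theta(z)|\lesssim e^{|\im z|}$, and $\Theta$ decays rapidly on $\R$.

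\begin{lemma}\label{delay}
We have $L'=L$, and $m(b)\gtrsim b/\rho(1/b)$ for small $b>0$.
\end{lemma}

\begin{proof}
For fixed $s>0$, monotonicity and \eqref{positive} give $(UV)(L)\ge\eta^2m(s)e^{2\eta(L-s)}$. Compare with \eqref{end}, and let $\eta\to\infty$ and then $s\to0$. We get $L'\ge L$.

Let $\Psi(s,z)$ solve $(Z\Psi')'=-z^2Z\Psi$ with $\Psi(L)=0$ and $(Z\Psi')(L)=1$. For fixed $s\in(0,L)$ it is even and entire in $z$, and
\begin{equation}\label{type}
|\Psi(s,z)|\le C_{s,\varepsilon}\,e^{(L-s)|\im z|+\varepsilon|z|}\qquad\text{for every }\varepsilon>0 .
\end{equation}
To see this, choose $g\in C^1[s,L]$ with $\int_s^L(e^{|\zeta-g|}-1)<\varepsilon$. This is possible by truncation and mollification, because $e^{|\zeta|}\in L^1(s,L)$. System \eqref{dirac}, with $z$ in place of $\lambda$, gives $\big||Y|'\big|\le\big(|\im z|+|g'|+|z|(e^{|r|}-1)\big)|Y|$. Gronwall's inequality then proves \eqref{type}.

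For $b>0$ consider
\[
v_b:=\sum_{k\ge1}\Theta(b\gamma_k)\,d_k\Phi_k .
\]
The numbers $d_k$ grow at most polynomially, and $|\Phi_k(s)|\le\gamma_kS(s)^{1/2}$. So the series converges in $H$, and absolutely at every $s>0$. Since $U(\cdot,\gamma_k)=\gamma_kG(\gamma_k)\Psi(\cdot,\gamma_k)$, formulas \eqref{UV} and \eqref{de} give
\[
d_k\Phi_k(s)=\frac{2\gamma_k\Psi(s,\gamma_k)}{F'(\gamma_k)},\qquad\int_0^LZ\,d_k\Phi_k=-\frac{2}{\gamma_kF'(\gamma_k)} .
\]
Apply the second identity of Lemma \ref{interp} to $P(z)=z\,\Theta(bz)\Psi(s,z)$. It shows that
\[
v_b(s)=0\qquad\text{whenever } b+L-s<L' .
\]
If $L'>L$, then $v_b\equiv0$ for all small $b$. This is impossible because $\Theta(b\gamma_1)\to1$. Hence $L'=L$, and $v_b$ is supported in $[0,b]$.

For $b<L$, the first identity of Lemma \ref{interp} with $P(z)=\Theta(bz)$, evaluated at $z=0$, gives $\int_0^LZv_b=1$. By the Cauchy--Schwarz inequality, \eqref{S} and \eqref{moderate}, for a large fixed $n$,
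\[
\frac1{m(b)}\le\|v_b\|^2=\sum_{k\ge1}\Theta(b\gamma_k)^2d_k^2\lesssim\int_0^\infty\frac{\rho(\lambda)\,d\lambda}{(1+b\lambda)^n}\lesssim\frac{\rho(1/b)}{b}. \qedhere
\]
\end{proof}

\begin{proposition}\label{nec}
We have $\rho\asymp\rho_Z$, and $Z$ satisfies \eqref{A2}.
\end{proposition}

\begin{proof}
Integrate the first equation in \eqref{riccati} from $h=1/\eta$ to $L$. Using $(UV)(h)\ge\eta^2m(h)$ and \eqref{end} with $L'=L$, we obtain
\[
\eta\,m(h)\,\rho(\eta)\cdot\exp\Big(2\eta\int_h^L\big(\cosh(\zeta-\theta)-1\big)\Big)\lesssim1 .
\]
The exponential is at least $1$, and the factor in front of it is bounded below by Lemma \ref{delay}. Hence both are bounded:
\begin{equation}\label{sumrule}
m(h)\asymp\frac{h}{\rho(1/h)},\qquad\int_h^L\big(\cosh(\zeta-\theta)-1\big)\lesssim h .
\end{equation}
The first relation gives $\rho\asymp\rho_Z$.

Let $0\le a<b<c\le L$, and take $h=c-a$. The left side of \eqref{A2} is at most $Q(c)\le Q(L)$, so we may assume that $h$ is small.

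\emph{Case $a\ge h$.} Put $I=(a,c)$. By \eqref{sumrule}, the mean of $\cosh(\zeta-\theta)$ over $I$ is bounded. By \eqref{riccati}, so is the oscillation of $\theta$ on $I$. Therefore $Z_I(1/Z)_I\lesssim1$, which implies the inequality in \eqref{A2}.

\emph{Case $a<h$.} Now $c<2h$. By monotonicity, \eqref{end}, \eqref{sumrule} and \eqref{positive},
\[
(UV)(2h)\le e^{-2\eta(L-2h)}(UV)(L)\lesssim\frac\eta{\rho(\eta)}\lesssim\eta^2m(h)\le V(2h).
\]
Thus $U(2h)\lesssim1$, and \eqref{positive} gives $Q(c)\le Q(2h)\lesssim h^2$.
\end{proof}

\subsection{The control time}

By \eqref{Fsize}, for real $\lambda$ and $k\in\Zs$,
\begin{equation}\label{quot}
\Big|\frac{F(\lambda)}{\lambda-\gamma_k}\Big|\lesssim\frac{\rho(|\lambda|)^{-1/2}}{1+|\lambda-\gamma_k|}.
\end{equation}
With this estimate the classical construction of biorthogonal families applies, see \cite{AI}.

\begin{proposition}\label{time}
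The family $(e^{i\gamma_kt})_{k\in\Zs}$ is a Riesz sequence in $L^2(0,T)$ if $T>2L$, and it is not one if $T<2L$. If $\rho(\lambda)\asymp(1+\lambda)^{2\nu+1}$, it is a Riesz sequence in $L^2(0,2L)$ if and only if $\nu$ is not an integer.
\end{proposition}

\begin{proof}
We work on $(-T/2,T/2)$. Let $PW_a$ be the Paley--Wiener space of entire functions of exponential type at most $a$ that are square integrable on $\R$.

\emph{Case $T>2L$.} Put $\varepsilon=T/2-L$ and
\[
P_k(z)=\frac{F(z)\,\Theta(\varepsilon(z-\gamma_k))}{F'(\gamma_k)(z-\gamma_k)} .
\]
Then $P_k(\gamma_j)=\delta_{jk}$, and $P_k$ has type at most $T/2$. By \eqref{logrho}, $\rho(|\gamma_k|)/\rho(|\lambda|)$ is bounded by a constant times a power of $1+|\lambda-\gamma_k|$. So \eqref{quot} and the decay of $\Theta$ give $|P_k(\lambda)|\lesssim(1+|\lambda-\gamma_k|)^{-2}$. Since $\Gamma$ is separated, $\sum a_kP_k\in PW_{T/2}$ for every $(a_k)\in\ell^2$. Thus every sequence in $\ell^2$ is a moment sequence. By Theorem \ref{ingham}, every moment sequence is in $\ell^2$. Hence the family is a Riesz sequence.

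\emph{Case $T<2L$.} A Riesz sequence has a biorthogonal family. There would then be $P\in PW_{T/2}$ with $P(\gamma_k)=\delta_{1k}$. This contradicts the second identity of Lemma \ref{interp}.

\emph{Case $T=2L$.} Since $\rho$ is moderate, $\nu>-1$, so $n=\lceil\nu\rceil\ge0$. Multiply $F$ by a polynomial of degree $n$ with simple real zeros outside $\Gamma$, and call the product $F_1$. Let $\mathcal E$ be the family of exponentials whose frequencies are the zeros of $F_1$. By \eqref{Fsize},
\[
|F_1(\lambda+i)|^2\asymp(1+|\lambda|)^{2(n-\nu)-1}.
\]
If $\nu$ is not an integer, the exponent lies in $(-1,1)$, and this is an $A_2$ weight on $\R$. By Theorem \ref{pavlov}, $\mathcal E$ is a Riesz basis of $L^2(-L,L)$. So our family is a Riesz sequence.

If $\nu$ is an integer, the exponent is $-1$, and $\mathcal E$ is not a Riesz basis. It is minimal, because $F_1(z)/(z-\xi)\in PW_L$ for each zero $\xi$ of $F_1$. It is also complete. Indeed, if $P\in PW_L$ vanishes at the zeros of $F_1$, then $P/F_1$ is entire of zero exponential type by \eqref{Fsize}. It tends to $0$ along the imaginary axis, since $P(i\eta)=o(|\eta|^{-1/2}e^{L|\eta|})$, and so $P=0$. Now a minimal family obtained by adding finitely many vectors to a Riesz sequence is again a Riesz sequence. If our family were a Riesz sequence, $\mathcal E$ would therefore be a Riesz basis, a contradiction.
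\end{proof}

\noindent\textbf{Proof of Theorem \ref{rigid}.} By Proposition \ref{criterion}, \eqref{S} holds. Assertion (i) is Proposition \ref{nec}. Assertions (ii) and (iii) follow from Propositions \ref{criterion} and \ref{time}. \qed\\

\noindent\textbf{Proof of Theorem \ref{main}.} Theorem \ref{rigid} shows that (a) implies (b) and (c), and (b) trivially implies (a). If \eqref{A2} holds, then $\rho_Z$ is moderate by Lemma \ref{weights}. Propositions \ref{suff} and \ref{criterion} show that (c) implies (a). \qed

\begin{remark}
A Dirichlet control at $x=1$ leads to \eqref{modes} with $\pm\gamma_ke_k$ in place of $d_k$. Under the hypotheses of Theorem \ref{rigid} we have $e_k\asymp1$. So the equation is then also exactly controllable from the regular endpoint, in $\Hs^0\times\Hs^{-1}$ and in the same times. For Bessel frequencies, an exceptional behaviour at the critical time was observed in bilinear control in \cite{CMU}.
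\end{remark}

\section{Applications and sharpness}\label{S5}

We now apply the criterion to variable potentials and to interior degeneracies, and we show that the Zygmund modulus cannot be weakened.

\subsection{Variable singular potentials}

\noindent\textbf{Proof of Theorem \ref{potential}.} Put $\tau=\log x$ and $\phi=x^\sigma\psi(\tau)$. The equation $M\phi=0$ becomes
\[
\psi''=W\psi\quad\text{on }(-\infty,0],\qquad W(\tau):=\sigma^2-\mu(e^\tau)\ge0 .
\]
The principal solution is the limit of the solutions with $\psi(-n)=0$ and $\psi(0)=1$. It is positive, nondecreasing and convex. By \eqref{imped},
\[
s=x^\kappa/\kappa,\qquad 2L=\frac4{2-\alpha},\qquad Z=\kappa s\,\psi^2 .
\]
Thus $Z$ is nondecreasing, so \eqref{A2} and (H1) hold. Hypothesis (H2) holds because $\zeta\in C^1((0,L])$. For small $s$, monotonicity gives
\begin{equation}\label{mZ}
m(s)\le sZ(s)\le m(2s).
\end{equation}
Condition \eqref{mean} is equivalent to $C_0:=\sup_{\tau\le0}\int_{\tau-1}^\tau W<\infty$.

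Suppose that $C_0<\infty$. By convexity $\psi'(\tau-1)\le\psi(\tau)$, and by the equation $\psi'(\tau)\le\psi'(\tau-1)+C_0\psi(\tau)$. So $v:=\psi'/\psi$ is bounded. It satisfies $v'=W-v^2$, and $\zeta'(s)=(1+2v/\kappa)/s$. Hence
\[
|\zeta'(s)|\lesssim1/s,\qquad\int_s^L|\zeta''|\lesssim1/s .
\]
The part $s>2h$ of the integral in \eqref{zyg} is at most $h^2\int_h^L|\zeta''|\lesssim h$. For $h<s<2h$ the integrand is $O\big(1+\log\frac h{s-h}\big)$, which also contributes $O(h)$. So $\zeta\in\Lambda(0,L)$, and Theorem \ref{main} gives exact controllability in $X_{\rho_Z}$.

Conversely, suppose that $m(2s)\lesssim m(s)$ for small $s$. By Theorem \ref{rigid}(i), this is the case whenever the system is exactly controllable in some $X_\rho$ with $\rho$ moderate. By \eqref{mZ} we have $Z(2s)\lesssim Z(s)$, and so $\psi(\tau+1)\lesssim\psi(\tau-1)$ for $\tau\le-1$. Since
\[
\psi(\tau-1)\int_{\tau-1}^\tau W\le\psi'(\tau)\le\psi(\tau+1),
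\]
we get $C_0<\infty$. This proves (i).

By \eqref{mZ}, the relation $\phi\asymp x^{\sigma+\kappa\nu}$ is equivalent to $m(s)\asymp s^{2\nu+2}$, that is, to $\rho_Z\asymp(1+\lambda)^{2\nu+1}$. It implies $m(2s)\lesssim m(s)$, and hence $\zeta\in\Lambda(0,L)$ by the two preceding paragraphs. So (ii) follows from Theorems \ref{main} and \ref{rigid}. \qed

\begin{remark}
When \eqref{mean} fails, the control still acts; what fails is that $\mathcal R_T$ is of Sobolev type. In fact $\Hs^1\times\Hs^0\subset\mathcal R_T$ for $T>2L$ and every $\mu\le\sigma^2$, by the classical sidewise energy estimate. Let $y$ be a free solution with finitely many modes. Since $\zeta'\ge0$, the function $s\mapsto\int_s^{T-s}(|y_t|^2+|y_s|^2)\,dt$ is nonincreasing. Also $y_s\to0$ as $s\to0$, because $m/Z\le s$. Hence
\[
(T-2L)\big(\|y_t\|^2+\|y_s\|^2\big)\le m(L)\int_0^T|y_t(0,t)|^2dt,
\]
and the inclusion follows by duality.
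\end{remark}

\subsection{Interior degeneracies}\label{examples}

\begin{proposition}
Let $\nu\ge-1/2$. Let $s_j\in[1/4,3/4]$ be distinct points, and let $\beta_j$ be real numbers with $|\beta_j|<1$ and $\sum|\beta_j|<\infty$. Put $L=1$ and
\[
Z(s)=s^{2\nu+1}\prod_{j\ge1}|s-s_j|^{\beta_j}.
\]
Then \eqref{normal} is exactly controllable in $\Hs^{1/2-\nu}\times\Hs^{-1/2-\nu}$ in every time $T>2$.
\end{proposition}

\begin{proof}
We have $\int_\R\big|\log|1-h^2/s^2|\big|\,ds=Ch$. So the functions $\log|s-s_j|$ satisfy \eqref{zyg} with a common constant, and $\zeta\in\Lambda(0,1)$. Hypothesis (H2) is clear.

Choose $\delta>0$ with $\sup|\beta_j|<1-\delta$, and then $n$ with $\sum_{j>n}|\beta_j|\le\delta/2$. We write
\[
\prod_{j\ge1}|s-s_j|^{\beta_j}=\Big(\prod_{j\le n}|s-s_j|^{\beta_j/(1-\delta)}\Big)^{1-\delta}\prod_{j>n}\big(|s-s_j|^{\pm1/2}\big)^{2|\beta_j|},
\]
where each sign is that of $\beta_j$. The weights in parentheses are $A_2$ weights with bounded constants, and the outer exponents have sum at most $1$. By H\"older's inequality and Fatou's lemma, the product is an $A_2$ weight. Since $s^{2\nu+1}$ is nondecreasing, $Z$ satisfies \eqref{A2}. Finally $m(s)\asymp s^{2\nu+2}$, and Theorem \ref{main} applies.
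\end{proof}

The points $s_j$ may be dense in $[1/4,3/4]$, with both $Z$ and $1/Z$ unbounded on every subinterval of it.

In the opposite direction, local integrability of the coefficients does not suffice, even at a single point. Take $w=1$, $q=0$ and
\[
p(x)=|x-\tfrac12|\log^2|x-\tfrac12|,
\]
so that $1/p\in L^1(0,1)$. On the two intervals of length $h$ adjacent to $x=\frac12$, the left side of \eqref{A2} is comparable to $h/|\log h|$, while $(c-a)^2\asymp h/\log^2h$. By Theorem \ref{rigid}, neither Dirichlet nor Neumann control at $x=0$ gives exact controllability in any $X_\rho$ with $\rho$ moderate.

\subsection{Optimality of the Zygmund condition}

The construction below uses resonant layers, in the spirit of \cite{CZ,FZ}.

\begin{proposition}\label{sharp}
Let $\nu>-1$, and let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(h)/h\to\infty$ as $h\to0$. There is an impedance $Z\asymp s^{2\nu+1}$ on $(0,4)$ with the following properties. It satisfies {\rm(H1)}, {\rm(H2)} and \eqref{A2}, and $\log Z$ satisfies \eqref{zyg} with $C\omega(h)$ in place of $Ch$. But \eqref{normal} is not exactly controllable in $X_\rho$ for any moderate $\rho$ and any time.
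\end{proposition}

\begin{proof}
Let $Z=\min\{s,1\}^{2\nu+1}\exp(\mathbf 1_\Omega)$, where $\Omega\subset(2,3)$ is to be chosen. Then (H1), (H2) and \eqref{A2} hold. Suppose that the system is exactly controllable in $X_\rho$ with $\rho$ moderate. Then $\rho\asymp(1+\lambda)^{2\nu+1}$ by Theorem \ref{rigid}. By \eqref{green}, $|\langle U(\cdot,\lambda),\Phi_k\rangle|\le e_k|F(\lambda)/(\lambda-\gamma_k)|$ for $\lambda>0$. So Lemma \ref{regular}, Parseval's identity and \eqref{quot} give
\begin{equation}\label{upper}
F(\lambda)^2+G(\lambda)^2\lesssim N(\lambda)\lesssim\lambda^{-2\nu-1}\qquad\text{for large }\lambda .
\end{equation}
We choose $\Omega=\bigcup_{n\ge1}\Omega_n$ so that \eqref{upper} fails.

Put $Y=(Z^{1/2}U,Z^{-1/2}V/\lambda)$ on $[1,4]$. Where $Z$ is constant, $Y$ rotates with angular speed $\lambda$. Proposition \ref{suff}, applied with $\Omega=\emptyset$, therefore gives $|Y(1)|^2\asymp\lambda^{-2\nu-1}$. On entering a component of $\Omega$, the vector $Y$ is multiplied by $\operatorname{diag}(e^{1/2},e^{-1/2})$, and on leaving it by the inverse matrix. So each component changes $|Y|$ by a factor between $1/e$ and $e$. The factor is exactly $e$ if the component starts at a zero of $Y_2$ and has length $\pi/(2\lambda)$.

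Put $\lambda_0=1$, and suppose that $\lambda_j$ and $\Omega_j$ have been chosen for $j<n$. Take $\lambda_n>2\lambda_{n-1}$ large. Inside $(3-\frac1n,3-\frac1{n+1})$ place successively $3^n$ intervals of length $\pi/(2\lambda_n)$, each starting at a zero of $Y_2$ for $\lambda=\lambda_n$. Let $\Omega_n$ be their union. If $\lambda_n$ is large enough, the intervals fit, and
\[
|\Omega_n|\le2^{-n}/\lambda_{n-1},\qquad 4\cdot3^n\min\{h,\pi/(2\lambda_n)\}\le2^{-n}\omega(h)\quad\text{for all }h>0 .
\]
The left side of the last inequality bounds the integral in \eqref{zyg} for $\mathbf 1_{\Omega_n}$. So $\log Z$ has the required modulus.

Let $\lambda=\lambda_n$. Just after $\Omega_n$ we have
\[
|Y|\ge\exp\Big(3^n-\sum_{j<n}3^j\Big)|Y(1)|\ge e^{3^n/2}|Y(1)| .
\]
To the right of $\Omega_n$, the logarithmic derivative of $|(U,V/\lambda_n)|$ is bounded in modulus by $\frac12\lambda_n|Z-1/Z|\le2\lambda_n\mathbf 1_\Omega$. Its integral is at most $2\lambda_n\sum_{j>n}|\Omega_j|\le2$. Hence $F(\lambda_n)^2+G(\lambda_n)^2\gtrsim e^{3^n}\lambda_n^{-2\nu-1}$, which contradicts \eqref{upper}.
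\end{proof}

\appendix
\section{Zygmund functions and nonharmonic Fourier series}

\begin{lemA}\label{approx}
Let $J$ be a bounded interval, and let $\zeta\in\Lambda(J)$ be real. There is $B>0$ such that for every large $\lambda$ there is a real $g\in W^{2,1}(J)$ with
\[
\|\zeta-g\|_{L^1}\le B/\lambda,\qquad\|g'\|_{L^\infty}\le\lambda,\qquad\|g''\|_{L^1}\le\lambda .
\]
Moreover,
\begin{equation}\label{gmean}
|g(s)-\zeta_I|\le B+1\qquad\text{if }I\subset J,\ |I|=1/\lambda,\ s\in\overline I .
\end{equation}
In particular, the means of $\zeta$ over two adjacent intervals of the same small length differ by at most $2B+2$.
\end{lemA}

\begin{proof}
The second modulus of smoothness in $L^1(J)$ is equivalent to the $K$-functional of the pair $(L^1,W^{2,1})$, see \cite[Chapter 6, Theorem 2.4]{DL}. So for small $\delta$ there is $g$ with $\|\zeta-g\|_{L^1}+\delta^2\|g''\|_{L^1}\le C\delta$. Since $\|g'\|_{L^\infty}\le C_J(\|g''\|_{L^1}+\|g\|_{L^1})$, both $\|g'\|_{L^\infty}$ and $\|g''\|_{L^1}$ are at most $C'/\delta$. Take $\delta=C'/\lambda$. Finally, $|g(s)-g_I|\le1$ and $|g_I-\zeta_I|\le B$.
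\end{proof}

The next result is Ingham's theorem, see \cite{KL}.

\begin{teoA}\label{ingham}
Let $(\gamma_k)$ be real numbers with $|\gamma_j-\gamma_k|\ge\delta>0$ for $j\ne k$. Then $\int_0^T|\sum a_ke^{i\gamma_kt}|^2dt\le C_T\sum|a_k|^2$ for every $T>0$. If $T>2\pi/\delta$, the reverse inequality also holds with a positive constant, that is, $(e^{i\gamma_kt})$ is a Riesz sequence in $L^2(0,T)$.
\end{teoA}

The following two facts about entire functions can be found in \cite{Lev}.

\begin{teoA}\label{entire}
An entire function of zero exponential type that is bounded on a line is constant. If $E$ is entire of exponential type, polynomially bounded on $\R$, and without zeros in $\im z\ge0$, then for some $a\in\R$,
\[
\log|E(z)|=a\im z+\frac{\im z}\pi\int_\R\frac{\log|E(\xi)|}{|z-\xi|^2}\,d\xi,\qquad\im z>0 .
\]
\end{teoA}

We use the following case of Pavlov's theorem \cite{Pav,HNP}, see also \cite{AI}. Recall that a weight $v$ belongs to $A_2$ if $v_I(1/v)_I$ is bounded over all intervals $I$.

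\begin{teoA}\label{pavlov}
Let $E$ be an entire function of exponential type whose zeros are real, simple and separated. Suppose that $|E(z)|e^{-L|\im z|}$ and its reciprocal are polynomially bounded in $|\im z|\ge1$. Then $\{e^{i\xi t}:E(\xi)=0\}$ is a Riesz basis of $L^2(-L,L)$ if and only if $|E(\cdot+i)|^2$ is an $A_2$ weight on $\R$.
\end{teoA}

\end{document}
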